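# Sharp convergence conditions and worst-case errors of nested global optimization schemes with Piyavskij's method

Claude

*Autonomous unpublished manuscript*

**Abstract**

The classical and the adaptive nested optimization schemes with Piyavskij's univariate method are studied for functions of $N$ variables that are $L$-Lipschitz in the Euclidean norm on a box. For the classical scheme with parameter $m>L$ and accuracies $\varepsilon_1,\dots,\varepsilon_N$, Grishagin, Israfilov and Sergeyev bounded the error at termination by $\frac L2\sum_i\varepsilon_i$. We show that for $m\ge L$ its exact worst-case value, over all such functions and boxes, is $\frac L2(\sum_i\varepsilon_i^2)^{1/2}$. The same upper bound holds for small accuracies when every subproblem estimates its own Lipschitz constant, provided the reliability parameter exceeds an explicit threshold that depends on the function. In the worst case this threshold is optimal up to an absolute factor. For the adaptive scheme in which all subproblems compete and pass their current best values upward, a constant parameter guarantees convergence on the whole class if and only if $m\ge\sqrt N L$. Hence, for $N\ge2$, this scheme does not inherit the convergence condition of the classical one.

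*Keywords:* Lipschitz global optimization, dimensionality reduction, nested optimization, Piyavskij's method, convergence conditions, worst-case error.

*MSC:* 65K05, 90C26

## 1. Introduction

We study the problem of computing

$$f^*=\min_{y\in P}f(y),\qquad P=[a_1,b_1]\times\dots\times[a_N,b_N],\tag{1}$$

from values of a black-box function $f$. Unless stated otherwise,

$$|f(y')-f(y'')|\le L\|y'-y''\|,\qquad y',y''\in P,\tag{2}$$

where $L>0$ and the norm is Euclidean.

Nested optimization replaces (1) by a tree of univariate subproblems with one level per coordinate [1–3]. The *classical* scheme finishes each subproblem before returning to its parent. The *adaptive* scheme of Gergel, Grishagin and Gergel [4] keeps all subproblems open and works on the most promising one; see [5] for a block version. Convergence with Strongin's univariate algorithm was treated in [2] for the classical scheme and in [4] for the adaptive one.

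Grishagin, Israfilov and Sergeyev [6] considered both schemes with the method of Piyavskij [1] and Shubert [7], under the names PM-C and PM-A. Their Theorem 2 establishes convergence of PM-C when the parameter $m$ exceeds $L$ in every subproblem and the accuracies $\varepsilon_i$ decrease with the level. Its proof bounds the best computed value $\omega^*$ by

$$\omega^*-f^*\le\frac L2(\varepsilon_1+\dots+\varepsilon_N).\tag{3}$$

Convergence of PM-A is stated there as a consequence, with a reference to [4].

The argument behind (3) treats the error of the inner levels as noise for the outer level. Ruan, Huang and Kwiatkowska [8] use the same idea and also obtain an additive bound. So do Gokcesu and Gokcesu [9], whose regret bounds for general univariate solvers contain a factor at least linear in $N$. Instance-dependent evaluation counts are known for the multivariate Piyavskij–Shubert and partition methods, together with lower bounds for certified algorithms [10–12]. Those results do not determine the error or the admissible parameters of a nested scheme.

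This paper improves the theorem of [6] in three ways. All error estimates refer to terminated runs of the algorithms defined in Section 2.

First, for PM-C with $m\ge L$ and arbitrary positive accuracies,

$$\omega^*-f^*\le\frac L2\sqrt{\varepsilon_1^2+\dots+\varepsilon_N^2}.\tag{4}$$

This is smaller than (3) by a factor of up to $\sqrt N$, and for every accuracy vector it is attained on suitable boxes. If $f$ grows at most quadratically near a minimizer, the error is of second order in the accuracies.

Second, the experiments in [6] compute $m$ from the observed slopes and a reliability parameter $r$. With a separate estimate in each subproblem, the hypothesis $m>L$ can fail for every $r$. We prove that (4) nevertheless holds for all small accuracies as soon as $r>6LD/\Omega$. Here $D$ is the diameter of $P$, and $\Omega>0$ is an explicit quantity determined by $f$. The constant 6 cannot be replaced by a number below $1/2$.

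Third, PM-A with constant parameters $m_1,\dots,m_N$ at its levels converges for all problems (1)–(2) exactly when $\sum_i(L/m_i)^2\le1$. For PM-C the exact condition is $\max_iL/m_i\le1$. In particular, for $L<m<\sqrt NL$ there is a smooth function on a cube for which PM-C converges and PM-A does not.

Section 2 defines the algorithms. Section 3 proves the error estimates and the sufficient conditions. Section 4 constructs the problems that show their sharpness, and Section 5 concludes.

## 2. Nested schemes of dimensionality reduction

Put $f^N=f$ and

$$f^{i}(y_1,\dots,y_i)=\min_{x\in[a_{i+1},b_{i+1}]}f^{i+1}(y_1,\dots,y_i,x),\qquad 1\le i<N.\tag{5}$$

Each $f^i$ is $L$-Lipschitz, being a minimum of $L$-Lipschitz functions.

A subproblem of level $i$ is labelled by a tuple $q=(y_1,\dots,y_{i-1})$, which is empty for the root. It seeks the minimum of $f^i(q,\cdot)$. It stores trial points $a_i=x_1<\dots<x_k=b_i$ and results $z_j$ given by

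$$z_j=\omega(q,x_j),\qquad \omega(q)=\min_jz_j,\qquad \omega(y)=f(y)\ \text{ for } y\in P.\tag{6}$$

A subproblem is created with trials at its two end points. A trial $x$ at a level $i<N$ creates the subproblem $(q,x)$, and a trial at level $N$ evaluates $f$. Labels and evaluation points that occur in a run are called *generated tuples*. The value $\omega^*=\omega(\varnothing)$ is the least computed value of $f$. Note that $z_j\ge f^i(q,x_j)$.

Write $\delta_j=x_j-x_{j-1}$. Piyavskij's method (PM) with parameter $m>0$ chooses an interval $t$ with the smallest $\lambda_j$ and makes a trial at $x^+$, where

$$\lambda_j=\frac{z_{j-1}+z_j}2-\frac{m\delta_j}2,\qquad x^+=\frac{x_{t-1}+x_t}2-\frac{z_t-z_{t-1}}{2m}.\tag{7}$$

Ties are broken arbitrarily. The number $-\lambda_j$ is the characteristic used in [6]. We put $\lambda(q)=\min_j\lambda_j$ and use the identity

$$\lambda_j=\min\{z_{j-1},z_j\}-md_j,\qquad d_j=\frac{\delta_j}2-\frac{|z_j-z_{j-1}|}{2m}.\tag{8}$$

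If $d_t>0$, then $x^+$ is interior to the chosen interval, at distance $d_t$ from its nearer end. If $d_t\le0$, it is not interior and the method has to stop.

The parameter is either prescribed or estimated, with a reliability parameter $r>1$, by the rule [2, 3, 6]

$$m=\begin{cases}rM,&M>0,\\1,&M=0,\end{cases}\qquad M=\max_j\frac{|z_j-z_{j-1}|}{\delta_j}.\tag{9}$$

Fix a vector $\varepsilon=(\varepsilon_1,\dots,\varepsilon_N)$ of positive accuracies.

**The classical scheme PM-C.** Each subproblem runs PM until it stops, and only then does its parent continue. A subproblem of level $i$ may stop only when

$$\omega(q)-\lambda(q)\le m\varepsilon_i/2.\tag{10}$$

It must stop when $\delta_t\le\varepsilon_i$ or $d_t\le0$. Either event implies (10), since $\omega(q)-\lambda_t\le md_t\le m\delta_t/2$. The definition therefore covers both the rule $\delta_t\le\varepsilon_i$ of [6] and the customary rule based on the gap between the upper and lower estimates.

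**The adaptive scheme PM-A.** We formalize the description in [6, Section 2], with the convention (6) that an unfinished subproblem reports its current best value. All subproblems of level $i$ use the same parameter $m_i$. After the root has been created, the following steps are repeated.

*Step 1.* Among all intervals of all subproblems, choose one with the smallest $\lambda_j$. Denote this value by $\Lambda$, the level of the interval by $i$, and its index by $t$.

*Step 2.* The run may stop only when

$$\omega^*-\Lambda\le\gamma,\qquad \gamma=\max_{1\le l\le N}m_l\varepsilon_l/2.\tag{11}$$

It must stop when $\delta_t\le\varepsilon_i$ or $d_t\le0$; as above, either event implies (11).

*Step 3.* Make the trial $x^+$ in the chosen subproblem and update its ancestors by (6).

As long as (10), respectively (11), fails, identity (8) gives $d_t>\varepsilon_i/2$. Thus, if the earliest permitted stop is used, both schemes terminate after at most

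$$\prod_{i=1}^N\Bigl(2+\frac{2(b_i-a_i)}{\varepsilon_i}\Bigr)\tag{12}$$

evaluations of $f$. The estimates below hold for every terminated run, whichever permitted stops are used. *Convergence* means that $\omega^*\to f^*$ over such runs as $\varepsilon\to0$.

## 3. Convergence of the nested algorithms

Write $s_+=\max\{s,0\}$. For a global minimizer $y^*$, let

$$B=\{y\in P:\ |y_i-y_i^*|\le\varepsilon_i/2\ \text{ for all } i\},\qquad E(\varepsilon)=\max_Bf-f^*.\tag{13}$$

By (2), $E(\varepsilon)\le L\|\varepsilon\|/2$. For a tuple $q=(q_1,\dots,q_i)$ put

$$\rho(q)=\Bigl(\sum_{l\le i}\bigl(|q_l-y_l^*|-\varepsilon_l/2\bigr)_+^2\Bigr)^{1/2},\qquad\rho(\varnothing)=0.$$

For $y\in P$ this is the distance from $y$ to $B$, so

$$f(y)\le f^*+E(\varepsilon)+L\rho(y).\tag{14}$$

We shall carry majorants such as (14) from the leaves to the root without any loss, instead of adding an error at each level. Using an upper bound on $f$ around a single minimizer is familiar from the analysis of non-nested methods; see [10]. The step from one level to the next is the following univariate statement, which assumes no regularity of the results.

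**Lemma 1.** *Consider a subproblem $q$ of level $i$ with parameter $m$. Suppose that, for some $c\in[a_i,b_i]$, $h\ge0$ and $A\in\mathbb R$,*

$$z_j\le A+m(|x_j-c|-h)_+,\qquad1\le j\le k.\tag{15}$$

*Then $\omega(q)\le A$ or $\lambda(q)\le A-mh$. In particular, if $h=\varepsilon_i/2$ and (10) holds, then $\omega(q)\le A$.*

PROOF. If $|x_j-c|\le h$ for some $j$, then $\omega(q)\le z_j\le A$. Otherwise, since $x_1\le c\le x_k$, there is a $j$ with $x_{j-1}<c-h$ and $x_j>c+h$. Adding (15) for these two points gives $z_{j-1}+z_j\le2A+m(\delta_j-2h)$, that is, $\lambda_j\le A-mh$. For $h=\varepsilon_i/2$, condition (10) then gives $\omega(q)\le\lambda(q)+mh\le A$. ∎

We first apply the lemma to the classical scheme.

**Theorem 1.** *Suppose that in a terminated run of PM-C every subproblem of level $i$ stops with a parameter $m\ge m_i>0$. Then, for any bounded function $f$ and any $c\in P$,*

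$$\omega^*\le\sup_{y\in P}\Bigl\{f(y)-\sum_{i=1}^Nm_i\bigl(|y_i-c_i|-\varepsilon_i/2\bigr)_+\Bigr\}.\tag{16}$$

*If (2) holds and $m_i\ge L$ for all $i$, then for every global minimizer $y^*$*

$$0\le\omega^*-f^*\le E(\varepsilon)\le\frac L2\|\varepsilon\|.\tag{17}$$

PROOF. Denote the supremum in (16) by $F$. We show by downward induction on $i$ that every generated tuple of length $i$ satisfies

$$\omega(y_1,\dots,y_i)\le F+\sum_{l\le i}m_l\bigl(|y_l-c_l|-\varepsilon_l/2\bigr)_+.$$

For $i=N$ this follows from the definition of $F$. Assume it for length $i$, and take a subproblem $q=(y_1,\dots,y_{i-1})$ at the moment it stops. Since $m\ge m_i$, its results satisfy (15) with centre $c_i$, $h=\varepsilon_i/2$ and

$$A=F+\sum_{l<i}m_l\bigl(|y_l-c_l|-\varepsilon_l/2\bigr)_+.$$

Lemma 1 gives $\omega(q)\le A$, which completes the induction. Length zero gives (16).

Now take $c=y^*$ and $m_i\ge L$. The sum in (16) is at least $L\rho(y)$. By (14), $F\le f^*+E(\varepsilon)$, and (17) follows. ∎

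**Corollary 1.** *Let (2) hold and let $m\ge L$ in all subproblems of a terminated run of PM-C.*

*(a) If $f(y)-f^*\le\frac H2\|y-y^*\|^2$ on $B$ for some $H\ge0$, then $\omega^*-f^*\le H\|\varepsilon\|^2/8$.*

*(b) If the run uses values of a function $\tilde f$ with $|\tilde f-f|\le\xi$ in place of those of $f$, then $|\omega^*-f^*|\le L\|\varepsilon\|/2+\xi$.*

PROOF. In (a), $E(\varepsilon)\le H\|\varepsilon\|^2/8$. For (b), apply (16) to $\tilde f$. The supremum grows by at most $\xi$, and every computed value is at least $f^*-\xi$. ∎

For $N=1$, part (b) gives Theorem 1 of [6]. To guarantee an error $\Delta$ with equal accuracies, (3) requires $\varepsilon_i\le2\Delta/(NL)$, whereas (17) allows $\varepsilon_i=2\Delta/(\sqrt NL)$. As $\Delta\to0$, this lowers the bound (12) by a factor tending to $N^{N/2}$.

Suppose next that each subproblem computes $m$ by (9) from its own results. Raising $r$ does not ensure $m\ge L$ everywhere. For example, take $f=y_1(1+y_2)$ on $[0,1]^2$. The root has $M=1$, and (10) forces it to make a trial with $0<y_1\le r\varepsilon_1/(r-1)$. The subproblem created there has $m=ry_1$, which tends to zero with $\varepsilon_1$. A result without the hypothesis $m\ge L$ is therefore needed.

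Let $y^*$ be the lexicographically smallest global minimizer, which exists by compactness. Put $D=\|b-a\|$, $J=\{i:a_i<y_i^*<b_i\}$ and

$$\Omega=\min_{i\in J}\ \max_{x\in[a_i,b_i]}\bigl(f^i(y_1^*,\dots,y_{i-1}^*,x)-f^*\bigr),\tag{18}$$

with $\Omega=\infty$ if $J$ is empty. Always $\Omega>0$. Otherwise $f^i(y_1^*,\dots,y_{i-1}^*,a_i)=f^*$ for some $i\in J$, which yields a lexicographically smaller minimizer.

**Theorem 2.** *Let (2) hold, and let every subproblem of PM-C use its own estimate (9), with a common $r>1$. Then every terminated run satisfies*

$$\omega^*-f^*\le E(\varepsilon)+LD/r.$$

*If, in addition,*

$$r\,(\Omega-L\|\varepsilon\|)\ge6LD,\tag{19}$$

*then (17) holds for the minimizer $y^*$ chosen above. In particular, the scheme converges for every fixed $r>\max\{1,6LD/\Omega\}$.*

PROOF. Take a stopped subproblem $q$ of level $i$. Its results exceed $\omega(q)$ by at most $M(b_i-a_i)$. Hence (10) gives, for every $j$,

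$$\frac m2(\delta_j-\varepsilon_i)\le\frac{z_{j-1}+z_j}2-\omega(q)\le M(b_i-a_i).$$

In both cases of (9) we have $M/m\le1/r$. Thus every point of $[a_i,b_i]$ lies within distance

$$\varepsilon_i/2+(b_i-a_i)/r\tag{20}$$

of a trial point of $q$.

Put $F=f^*+E(\varepsilon)$. Extend any generated tuple $q$ by choosing, at each remaining level $l$, a trial point nearest to $y_l^*$. By (20), the evaluation point $y$ obtained in this way has $\rho(y)\le\rho(q)+D/r$. Therefore (14) gives

$$\omega(q)\le f(y)\le F+L\rho(q)+LD/r.\tag{21}$$

At the root this is the first assertion.

Assume (19). We prove by downward induction on the length that every generated tuple satisfies

$$\omega(q)\le F+2L\rho(q).\tag{22}$$

For length $N$ this follows from (14). Let $q$ be a subproblem of level $i$, and put $A=F+2L\rho(q)$. The induction hypothesis and the triangle inequality give

$$z_j\le A+2L\bigl(|x_j-y_i^*|-\varepsilon_i/2\bigr)_+.\tag{23}$$

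If $i\notin J$, then $y_i^*$ is a trial point, and (23) gives $\omega(q)\le A$. If $\rho(q)\ge D/r$, the same conclusion follows from (21).

It remains to treat $i\in J$ and $\rho(q)<D/r$. Let $p=(y_1^*,\dots,y_{i-1}^*)$, let $\bar x$ maximize $f^i(p,\cdot)$, and let $x_j$ be a trial point of $q$ nearest to $\bar x$. By (20),

$$\|(q,x_j)-(p,\bar x)\|\le\|\varepsilon\|/2+\rho(q)+D/r\le\|\varepsilon\|/2+2D/r.$$

Consequently,

$$z_j\ge f^i(q,x_j)\ge f^*+\Omega-L\|\varepsilon\|/2-2LD/r.$$

On the other hand, (21) gives $\omega(q)\le f^*+L\|\varepsilon\|/2+2LD/r$. Subtracting and using (19), we find

$$MD\ge z_j-\omega(q)\ge\Omega-L\|\varepsilon\|-4LD/r\ge2LD/r.$$

So this subproblem stops with $m=rM\ge2L$. Then (23) implies (15) with $h=\varepsilon_i/2$, and Lemma 1 gives $\omega(q)\le A$.

This proves (22), and at the root we obtain $\omega^*\le F$. ∎

We turn to the adaptive scheme. When it stops, a subproblem with high results may be far from satisfying (10). The effect is that the sum over the levels in (16) is replaced by a maximum.

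**Theorem 3.** *Let PM-A terminate, and let $m_1,\dots,m_N$ be its parameters at that moment. Then, for any bounded function $f$ and any $c\in P$,*

$$\omega^*\le\sup_{y\in P}\Bigl\{f(y)-\Bigl(\max_im_i|y_i-c_i|-\gamma\Bigr)_+\Bigr\}.\tag{24}$$

*If (2) holds and*

$$\kappa:=L\Bigl(\sum_{i=1}^Nm_i^{-2}\Bigr)^{1/2}\le1,\tag{25}$$

*then, for every global minimizer $y^*$ and with $\bar\varepsilon_i=2\gamma/m_i$,*

$$0\le\omega^*-f^*\le E(\bar\varepsilon)\le\kappa\gamma.\tag{26}$$

*Thus constant parameters satisfying (25) give convergence. When the products $m_i\varepsilon_i$ are all equal, (26) coincides with (17).*

PROOF. Denote the supremum in (24) by $F$, and suppose that $\omega^*>F$. For $q=(q_1,\dots,q_i)$ put

$$\sigma(q)=\max\{\gamma,\ m_1|q_1-c_1|,\dots,m_i|q_i-c_i|\},\qquad\sigma(\varnothing)=\gamma.$$

We claim that $\omega(q)\le F+\sigma(q)-\gamma$ for all generated tuples. For length $N$ this follows from the definition of $F$.

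Let $q$ be a subproblem of level $i$, and assume the claim for length $i$. Put $A=F+\sigma(q)-\gamma$ and $h=\sigma(q)/m_i$. Since

$$\sigma(q,x)=\sigma(q)+m_i(|x-c_i|-h)_+,$$

the results of $q$ satisfy (15). The second alternative of Lemma 1, together with (11), would give

$$\lambda(q)\le A-m_ih=F-\gamma<\omega^*-\gamma\le\Lambda,$$

which contradicts the definition of $\Lambda$. Hence $\omega(q)\le A$, and the claim follows. At the root it says that $\omega^*\le F$, contrary to our supposition. This proves (24).

Now take $c=y^*$. For $y\in P$ let $s=\max_im_i|y_i-y_i^*|$. Then

$$(|y_i-y_i^*|-\bar\varepsilon_i/2)_+\le(s-\gamma)_+/m_i.$$

Inequality (14), written for $\bar\varepsilon$, yields $f(y)\le f^*+E(\bar\varepsilon)+\kappa(s-\gamma)_+$. For $\kappa\le1$ it follows that $F\le f^*+E(\bar\varepsilon)$. Finally, $E(\bar\varepsilon)\le L\|\bar\varepsilon\|/2=\kappa\gamma$. ∎

For a common parameter, (25) reads $m\ge\sqrt NL$. It can be met without knowing $L$ if the subproblems share one estimate.

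**Corollary 2.** *Let (2) hold. Let PM-A use equal accuracies $\varepsilon_i=\varepsilon_0$ and one parameter (9), with $M$ maximized over all subproblems. Put $V=\max_Pf-f^*$ and $D_1=\sum_i(b_i-a_i)$. If*

$$r\,(V-\sqrt NL\varepsilon_0)\ge3\sqrt NLD_1,$$

*then every terminated run satisfies (17).*

PROOF. At level $i$ we have $\omega(q,x_j)-\omega(q)\le M(b_i-a_i)$. Summing along a path shows that all results lie in $[\omega^*,\omega^*+MD_1]$. Condition (11) then gives $\delta_j\le\varepsilon_0+2D_1/r$ for all intervals. So every point of $P$ is within $\sqrt N(\varepsilon_0/2+D_1/r)$ of an evaluation point. Applying this to a maximizer and a minimizer of $f$, we get

$$MD_1\ge V-\sqrt NL\varepsilon_0-2\sqrt NLD_1/r\ge\sqrt NLD_1/r.$$

Thus $m\ge\sqrt NL$, and Theorem 3 applies. ∎

## 4. Worst-case test problems

We now compare the schemes on problems for which their runs can be analysed exactly. The constructions use the standard device of hiding a well where no evaluation is made; see, for example, [11, 13]. They are valid for any tie-breaking and any permitted stops.

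The first one shows that (4) is exact.

**Proposition 1.** *Let $b_i-a_i=2^{k_i}\varepsilon_i$ with integers $k_i\ge0$. There is a function satisfying (2) for which PM-C, with prescribed or estimated parameters, has $\omega^*-f^*=L\|\varepsilon\|/2$. The same holds for PM-A when the products $m_i\varepsilon_i$ are all equal.*

PROOF. Put $c=a+\varepsilon/2$ and

$$f(y)=\min\{0,\ L(\|y-c\|-\|\varepsilon\|/2)\}.$$

This function vanishes on the grid through $a$ with steps $\varepsilon_i$, and $f^*=-L\|\varepsilon\|/2$. While all results are zero, every trial other than an end point bisects an interval. At level $i$ only intervals longer than $\varepsilon_i$ are split. By induction all evaluation points lie on the grid, so $\omega^*=0$. ∎

Next we show that the parameter conditions in Theorems 1 and 3 are necessary.

**Theorem 4.** *Let the parameters $m_1,\dots,m_N$ be constant. In each of the following cases there are a $C^\infty$ function satisfying (2) and a number $\Delta>0$ such that $\omega^*\ge f^*+\Delta$ throughout the run, for every $\varepsilon$:*

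*(a) PM-A with $\kappa>1$, on any box whose sides are proportional to $1/m_1,\dots,1/m_N$;*

*(b) PM-C with $m_i<L$ for some $i$, on any box.*

PROOF. (a) After a translation, $a=0$ and $b_i=\beta/m_i$ for some $\beta>0$. For an integer $n\ge2$ put

$$\tau=2^{-n-1}\beta,\qquad u_i=\tau/m_i,\qquad G=\prod_i2u_i\mathbb Z,\qquad c=b-u.$$

Then $b_i=2^n\cdot2u_i$, and $c$ is the centre of a cell of $G$. Take $n$ so large that $c_1-\|u\|>b_1/2$ and that there is a smooth function $g:\mathbb R\to[-\tau,0]$ with

$$\operatorname{supp}g\subset(0,b_1/2),\qquad g(b_1/4)=-\tau,\qquad|g'|\le\min\{L,m_1/2\}.$$

Since $L\|u\|=\kappa\tau>\tau$, there is a smooth $L$-Lipschitz function $\psi$, supported in the open ball $\|y-c\|<\|u\|$, with $\psi(c)<-\tau$. It is obtained by mollifying a cone of slightly smaller radius. Set

$$f(y)=g(y_1)+\psi(y).$$

The two terms have disjoint supports, so $\|\nabla f\|\le L$. Also $f^*\le\psi(c)<-\tau$.

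We prove by induction over the iterations that all evaluation points lie in

$$Z=\{y:y_1<b_1/2\}\cup G.$$

The initial points are the vertices of $P$, which belong to $G$. Suppose that all points so far lie in $Z$. As $\psi=0$ on $Z$, all computed values equal $g(y_1)$.

First observe that $\Lambda<-\tau$. At the root, $[0,b_1]$ can be split only at $b_1/2$, and $[0,b_1/2]$ only at $b_1/4$. Until $b_1/4$ becomes a trial point, the root therefore has an interval of length at least $b_1/2$ with zero results. For that interval $\lambda_j\le-\beta/4<-\tau$. Afterwards, an interval adjacent to $b_1/4$ has $d_j>0$ because $|g'|<m_1$, and (8) gives $\lambda_j<-\tau$.

Now consider a root interval contained in $[b_1/2,b_1]$, or any interval of a lower subproblem with $y_1\ge b_1/2$. Its results are zero. If its level is $i$, it can be chosen only when $m_i\delta_j/2>\tau$, that is, when $\delta_j>2u_i$, and it is then bisected. All such intervals thus arise by repeated bisection and have their ends in $2u_i\mathbb Z$. Splitting one of them produces only points of $G$.

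The first split of the root also produces only points of $G$. Any other split produces points with $y_1<b_1/2$. This completes the induction. Hence $\omega^*\ge-\tau$ at all times, and we take $\Delta=-\tau-f^*$.

(b) Part (a) with $N=1$ gives a smooth $L$-Lipschitz function $\varphi$ on $[a_i,b_i]$ on which PM with parameter $m_i$ never finds a value below $\min\varphi+\Delta$. Take $f(y)=\varphi(y_i)$. All subproblems below level $i$ have constant results, so every subproblem of level $i$ runs PM on $\varphi$. ∎

The threshold for the reliability parameter in Theorem 2 has the right order in every dimension.

**Proposition 2.** *Let $P=[0,1]^N$ and $r>\sqrt N$. There is a function satisfying (2), with $LD/\Omega<2r+5$, on which PM-C with the separate estimates (9) does not converge. Consequently, in the convergence condition of Theorem 2, the constant 6 cannot be replaced by any number below $1/2$.*

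PROOF. Put $w=1/(r+2)$, $c=(1-w/2,\dots,1-w/2)$ and $s=\sqrt Nw/2<1/2$. For a small $\eta>0$ let $L'=L-\eta\sqrt N$ and

$$f(y)=\eta\sum_iy_i+\min\{0,\ L'(\|y-c\|-s)\}.$$

This function satisfies (2).

We claim that no trial at any level falls in $(1-w,1)$. While this is so, all evaluation points are at distance at least $s$ from $c$, and the computed values are $\eta\sum_iy_i$. Since zero is a trial point at every level, a subproblem $q$ has results $z_j=C+\eta x_j$, where $C=\eta\sum_lq_l$. Thus $m=r\eta$, and all $d_j$ are positive.

By (8), the leftmost interval has $\lambda_j<C$. The chosen interval therefore satisfies $\eta x_{t-1}-r\eta d_t<0$. It follows that

$$x^+=x_{t-1}+d_t<(r+1)d_t\le(r+1)(1-x^+),$$

that is, $x^+<1-w$. This proves the claim, and $\omega^*=0$ for all $\varepsilon$.

For small $\eta$ we have $L'>\eta\sqrt N$ and $f(c)<0$, so $c$ is the unique global minimizer. The faces $y_i=0$ do not meet the ball of radius $s$ about $c$, and $f\ge0$ on them. Hence

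$$\Omega\ge-f^*\ge L's-\eta N.$$

As $\eta\to0$, the right-hand side tends to $LD/(2r+4)$. This gives the first assertion. The second follows because $r$ can be arbitrarily large. ∎

**Remark 1.** Corollary 2 has no analogue for separate estimates. Let $N\ge2$, $P=[0,1]^N$ and $f=2y_1+\psi$, where $\psi$ is Lipschitz, is supported in $(1/4,1)\times(0,1)^{N-1}$, and makes $f^*<0$. Run the adaptive scheme with a separate estimate (9) in each subproblem. As long as only the values $2y_1$ have been seen, the leftmost root interval has $\lambda_j<0$. A lower subproblem with $y_1\ge1/4$ has $m=1$ and $\lambda_j\ge2y_1-1/2\ge0$, so it is never chosen. The support of $\psi$ is therefore never visited, and $\omega^*=0$ for every $r>1$.

**Remark 2.** The proof of Theorem 1 uses only the final tree. Any order of processing, including an adaptive one, keeps the sufficient condition $m\ge L$ if the run continues until (10) holds in *all* subproblems simultaneously. The factor $\sqrt N$ is the price of leaving unpromising subproblems unfinished.

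## 5. Conclusion

For functions that are $L$-Lipschitz in the Euclidean norm, the accuracies of the levels of PM-C with $m\ge L$ combine in the Euclidean norm, and the resulting bound $L\|\varepsilon\|/2$ is exact in the worst case. The bound persists under separate estimates of the Lipschitz constant whenever (19) holds.

With constant parameters, convergence for all such functions on all boxes is equivalent to $\max_iL/m_i\le1$ for PM-C and to $\sum_i(L/m_i)^2\le1$ for PM-A, as these schemes are defined in Section 2.

Two questions remain open. One is the best constant, between $1/2$ and 6, in the threshold for $r$. The other is whether (25) is necessary on each individual box, and not only on those of Theorem 4(a).
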